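# Asymptotic Limits of Regularization: Spectral Filters in the Misspecified Linear Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Koistinen (1998) showed that in one-dimensional, misspecified linear regression the best deterministic ridge parameter lowers the expected risk by $O(n^{-2})$. We determine how far this can be improved by other monotone spectral filters, whose tuning may depend on the distribution but not on the sample. The dimension is arbitrary but fixed, and we assume moment bounds and a nondegeneracy condition which includes distinct eigenvalues. The answer depends on the signs of certain covariances, one for each eigenvalue. If all are negative, no filter gains more than $O(n^{-2})$, and we find the best constant. If the one belonging to the smallest eigenvalue is positive, the best gain of a log-convex filter has order $n^{-2}\log^2 n$, and early stopping attains the best constant. A fixed convex, strictly positive filter with a tuned scale can then sustain any prescribed gain $o(n^{-3/2})$ for all large $n$, but no fixed multiple of $n^{-3/2}$. Without convexity the order $n^{-1}$ can be sustained.

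## 1 INTRODUCTION

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)\in\mathbb R^d\times\mathbb R$, where $d$ is fixed. A weight vector $w$ has risk $r(w):=\mathbb E(Y-X^Tw)^2$, and $w^*$ denotes the minimizer of $r$. The regression of $Y$ on $X$ need not be linear. Put $A:=\mathbb E[XX^T]$, let $\hat A$ be its sample version, and let $\hat w$ be the least squares estimator.

By a *filter* we mean a nonincreasing function $s:(0,\infty)\to[0,1]$. It defines the estimator

$$(1)\qquad \hat w_s:=(I-s(\hat A))\,\hat w .$$

Thus $s(a)$ is the fraction of the fit which is removed in a direction with eigenvalue $a$; see (Bauer et al., 2007) for this view of regularization. Ridge regression has $s(a)=\lambda/(a+\lambda)$, gradient flow from zero stopped at time $t$ has $s(a)=e^{-ta}$, and principal component regression has $s(a)=1\{a<\lambda\}$. We study the gain

$$(2)\qquad G_n(s):=\mathbb E\,r(\hat w)-\mathbb E\,r(\hat w_s).$$

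An upper bound for the gain is a lower bound for the risk of the regularized estimator. The filter may depend on $n$ and on the distribution, but not on the sample.

The analysis involves the centered variables

$$(3)\qquad U:=XX^T-A,\qquad V:=X(Y-X^Tw^*).$$

For $d=1$, $A=1$ and $w^*\neq0$, and under regularity conditions, Koistinen (1998) found that the best ridge filter gains

$$(4)\qquad \frac{(\mathbb EV^2-2w^*\mathbb E[UV])_+^2}{(w^*)^2}\,n^{-2}+O(n^{-5/2}).$$

We ask whether the order $n^{-2}$, and the possibility that the constant vanishes, are features of regularization in general or only of ridge regression.

Let $a_1<\dots<a_d$ be the eigenvalues of $A$, with unit eigenvectors $e_j$. Write $w_j^*:=e_j^Tw^*$, $U^{(j)}:=e_j^TUe_j$ and $V^{(j)}:=e_j^TV$. The deciding quantities are

$$(5)\qquad \theta_j:=-w_j^*\,\mathbb E[U^{(j)}V^{(j)}].$$

They vanish in a correctly specified model. When $\theta_j>0$, samples which underestimate $a_j$ tend to overestimate $|w_j^*|$. A filter which falls steeply at $a_j$ shrinks just these samples the most. The shape of a filter limits its steepness, so we distinguish the following classes.

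- $\mathcal F$ is the class of all filters.
- $\mathcal F_m$, for real $m\ge1$, consists of the filters for which $s^{1/m}$ is convex.
- $\mathcal F_\infty$ consists of the positive filters for which $\log s$ is convex.

The classes decrease as $m$ grows. Since $\mathcal F_\infty$ is closed under products and mixtures, it contains ridge regression, iterated ridge regression, early stopping, and all deterministic averages of the gradient flow path.

In practice one fixes the shape of the filter and tunes a single parameter. We therefore call a fixed filter $S$ with $S(\infty)=0$ a *method*, and define its optimal gain as

$$G_n^*(S):=\sup_{\lambda>0}G_n\big(S(\cdot/\lambda)\big).$$

A method is *strict* if $S>0$ everywhere, as is the case for ridge regression and early stopping. The estimator (1) is a generalized ridge estimator with penalty matrix $\psi(\hat A)$, where $\psi(a)=as(a)/(1-s(a))$, and strictness is the usual requirement that the penalty be positive definite.

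All our results are proved under Assumptions 1 and 2 below. If every $\theta_j$ is negative, no filter beats the order $n^{-2}$ (Proposition 3). If $\theta_1>0$, the largest gains have the following orders (Propositions 4 and 5).

| Class | Best filter for each $n$ | One strict method, for all large $n$ |
|---|---|---|
| $\mathcal F$ | $n^{-1}$ | $n^{-1}$ |
| $\mathcal F_1$ | $n^{-1}$ | any $o(n^{-3/2})$, but not $n^{-3/2}$ |
| $\mathcal F_m$, $1<m<\infty$ | $n^{-2+2/(m+1)}$ | any $o(n^{-2+2/(m+1)^2})$, but not $n^{-2+2/(m+1)^2}$ |
| $\mathcal F_\infty$ | $n^{-2}\log^2n$ | $n^{-2}\log^2n$ |

We also show that every gain of larger order than $n^{-2}$ requires increasingly precise tuning (Proposition 6).

## 2 SPECTRAL REGULARIZATION IN LINEAR REGRESSION

In this section we expand $G_n(s)$ uniformly over all filters. A direct Taylor expansion is not available, since $s$ may have jumps and may change with $n$.

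**Assumption 1** *All moments of $X$ and $Y$ are finite. For all large $n$ the matrix $\hat A$ is almost surely invertible, and $\mathbb E\|\hat A^{-1}\|^2=O(1)$.*

**Assumption 2** *The eigenvalues of $A$ are positive and distinct. For every $j$ we have $w_j^*\ne0$ and $v_j:=\mathbb E(U^{(j)})^2>0$.*

The inverse moment bound holds for nondegenerate centered normal inputs. For $d=1$ it holds whenever $\mathbb E|X|^{-1/2}<\infty$. Indeed, for $n\ge8$ the arithmetic-geometric mean inequality and Jensen's inequality give $\mathbb E\hat A^{-2}\le(\mathbb E|X|^{-4/n})^n\le(\mathbb E|X|^{-1/2})^8$. This covers both alternatives of Assumption 2 in (Koistinen, 1998).

We write $O(n^{-\infty})$ for a quantity which is $O(n^{-p})$ for every $p$. In this section all $O$ and $o$ terms, and all constants $C$, are uniform in $s\in\mathcal F$.

Let $Z:=(U,V)$, let $Z_i$ be its value at the $i$th observation, and let a bar denote a sample mean. Then

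$$\hat A=A+\bar U,\qquad \hat w=w^*+\hat A^{-1}\bar V,\qquad r(w)-r(w^*)=(w-w^*)^TA(w-w^*).$$

Near $\bar Z=0$, the ordered eigenvalues $\hat a_j$ of $\hat A$ and their eigenprojections $\hat P_j$ are smooth functions of $\bar Z$, and $\hat a_j=a_j+\bar U^{(j)}+O(|\bar Z|^2)$. Define

$$F_j(\bar Z):=\hat A^{-1}A\hat P_j\hat w,\qquad \beta_j:=\mathbb E[V^TF_j'(0)Z],\qquad c_j:=a_j(w_j^*)^2 .$$

Note that $F_j(0)=w_j^*e_j$. We use the following standard bound, see (Serfling, 1980, p. 68).

**Fact 1** *If $Z_1,Z_2,\dots$ are i.i.d. and centered with $\mathbb E|Z_1|^p<\infty$, where $p\ge2$, then $\mathbb E|\bar Z|^p=O(n^{-p/2})$.*

By Markov's inequality, the event

$$\Omega:=\{|\bar Z|\le n^{-0.49},\ |Z_1|\le n^{0.01}\}$$

fails with probability $O(n^{-\infty})$. By Hölder's inequality, $\Omega^c$ then contributes $O(n^{-\infty})$ to the mean of any variable whose $L_{3/2}$ norm grows at most polynomially in $n$. We use this repeatedly. It applies to the risks in (2), because $|\hat w_s|^2\le|\hat w|^2\le\|\hat A^{-1}\|\,n^{-1}\sum Y_i^2$.

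Extend each filter by $s(a):=s(0+)$ for $a\le0$, and let $\nu$ be the measure $-ds$, whose mass is at most one. Put

$$h:=n^{-3/4},\qquad K(x):=\frac{e^{-|x|/h}}{2h},\qquad \tilde s:=K*s,\qquad g:=-\tilde s'=K*\nu .$$

Then $0\le g\le1/(2h)$. We choose this kernel because it gives *relative* error bounds: for all $a$ and $y$,

$$(6)\qquad \tilde s(a+y)\le e^{|y|/h}\tilde s(a),\qquad g(a+y)\le e^{|y|/h}g(a),\qquad |s(a)-\tilde s(a)|\le hg(a).$$

The first two bounds are inherited from $K$. For the third, write $s(a)-\tilde s(a)=\int K(y)[s(a)-s(a+y)]\,dy$. The part of this integral over $y>0$ is nonnegative and at most

$$\int_{[a,\infty)}\int_{x-a}^\infty K(y)\,dy\,\nu(dx)=h\int_{[a,\infty)}K(x-a)\,\nu(dx)\le hg(a).$$

In the same way, the part over $y<0$ lies in $[-hg(a),0]$.

The next result adapts the leave-one-out argument of Stein's method (Stein, 1986).

**Proposition 1** *Let Assumption 1 hold. Let $W$ be a real linear function of $Z$, and let $F$ and $\alpha$ be real functions which are bounded together with their first two derivatives. Put $M:=\mathbb E\tilde s(\alpha(\bar Z))$ and $D:=\mathbb Eg(\alpha(\bar Z))$. Then, uniformly in $s\in\mathcal F$,*

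$$n\,\mathbb E[\bar WF(\bar Z)s(\alpha(\bar Z))]=\{\mathbb E[WF'(0)Z]+o(1)\}M-\{F(0)\mathbb E[W\alpha'(0)Z]+o(1)\}D+O(n^{-\infty}).$$

PROOF By (6), replacing $s$ by $\tilde s$ changes the left side by at most $Cn^{0.51}hD+O(n^{-\infty})$, and $n^{0.51}h\to0$.

Put $H(z):=F(z)\tilde s(\alpha(z))$ and $B:=\bar Z-Z_1/n$. Since $B$ is independent of $Z_1$, we have $\mathbb E[W_1H(B)]=0$. Hence, by symmetry,

$$n\,\mathbb E[\bar WH(\bar Z)]=n\,\mathbb E[W_1(H(\bar Z)-H(B))]=\mathbb E\int_0^1W_1H'(B+tZ_1/n)Z_1\,dt,$$

where $H'=\tilde s(\alpha)F'-g(\alpha)F\alpha'$.

On $\Omega$, the function $\alpha$ varies by $O(n^{-0.99})=o(h)$ along the segment from $B$ to $\bar Z$. By (6), the values of $\tilde s(\alpha)$ and $g(\alpha)$ on the segment equal their values at $B$ up to factors $1+o(1)$. Also, $F'$ and $F\alpha'$ are within $o(1)$ of their values at zero. On $\Omega$ the integrand therefore equals

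$$\tilde s(\alpha(B))\,W_1F'(0)Z_1-g(\alpha(B))\,F(0)W_1\alpha'(0)Z_1,$$

with an error of at most $o(1)|Z_1|^2(\tilde s+g)(\alpha(B))$, where the $o(1)$ is nonrandom.

The expectations of all these terms factorize by independence. Finally, comparing the two ends of the segment gives $\mathbb E\tilde s(\alpha(B))=(1+o(1))M+O(n^{-\infty})$ and $\mathbb Eg(\alpha(B))=(1+o(1))D+O(n^{-\infty})$. $\square$

Let $T_j:=\hat a_j+\xi$, where $\xi$ has density $K$ and is independent of the data. Then $T_1\le\dots\le T_d$, and $T_j$ has density $\varphi_j(x)=\mathbb EK(x-\hat a_j)$. Since $|\hat a_j-a_j|\le\|\bar U\|$, the variable $\sqrt n(T_j-a_j)$ has bounded moments of all orders. It equals $\sqrt n\,\bar U^{(j)}+o_p(1)$, so it converges in distribution to $N(0,v_j)$. With $I_j:=[a_j-n^{-1/3},a_j+n^{-1/3}]$, splitting according to $\Omega$ gives

$$(7)\qquad \mathbb P(T_j\notin I_j)=O(n^{-\infty}),\qquad \sup_{x\notin I_j}\varphi_j(x)=O(n^{-\infty}).$$

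The gain depends on the filter through

$$M_j:=\mathbb Es(T_j),\qquad Q_j:=\mathbb Es(T_j)^2,\qquad D_j:=\mathbb Eg(\hat a_j)=\int\varphi_j\,d\nu .$$

We have $Q_j\ge M_j^2$. If $s$ is absolutely continuous, then $D_j=\mathbb E|s'(T_j)|$.

**Proposition 2** *Let Assumptions 1 and 2 hold. Then, uniformly in $s\in\mathcal F$,*

$$(8)\qquad G_n(s)=\sum_{j=1}^d\Big\{\frac2n\big[(\beta_j+o(1))M_j+(\theta_j+o(1))D_j\big]-(c_j+o(1))Q_j\Big\}+O(n^{-\infty}),$$

$$(9)\qquad (v_j+o(1))D_j=-n\,\mathbb E[\bar U^{(j)}s(\hat a_j)]+o(1)M_j+O(n^{-\infty}),$$

$$(10)\qquad \mathbb Es(\hat a_j)^2=(1+o(1))Q_j+O(n^{-\infty}).$$

PROOF Modify $\hat a_j$ and $F_j$, as functions of $\bar Z$, outside a neighborhood of zero so that Proposition 1 applies to them. For large $n$ this changes nothing on $\Omega$. Taking $W=U^{(j)}$, $F=1$ and $\alpha=\hat a_j$ gives (9).

Next apply (9) to the filter $s^2$, and denote its value of $D_j$ by $D_j'$. We get

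$$D_j'\le Cn^{0.51}\,\mathbb Es(\hat a_j)^2+o(1)Q_j+O(n^{-\infty}).$$

By (6) we have $|\mathbb Es(\hat a_j)^2-Q_j|\le hD_j'$, and (10) follows.

On $\Omega$, put $\Delta:=\hat w-\hat w_s=\sum_js(\hat a_j)\hat P_j\hat w$. Then

$$r(\hat w)-r(\hat w_s)=2\sum_j\bar V^TF_j(\bar Z)\,s(\hat a_j)-\Delta^TA\Delta .$$

Proposition 1, applied to each coordinate of $V$ and $F_j$, turns the mean of the sum into the terms of (8) which contain $M_j$ and $D_j$. The matrix with entries $(\hat P_j\hat w)^TA\hat P_k\hat w$ converges uniformly on $\Omega$ to the positive definite matrix $\mathrm{diag}(c_j)$. Hence $\Delta^TA\Delta=(1+o(1))\sum_jc_js(\hat a_j)^2$ on $\Omega$, and (10) completes the proof. $\square$

For convex filters, only the slope at the smallest eigenvalue matters. Such filters are absolutely continuous, and we let a prime denote the right derivative. If $a\in I_j$ with $j\ge2$, and $x\in I_1$, convexity gives $s(a)+|s'(a)|\le Cs(x)$. By (7), $M_j+D_j\le CM_1+O(n^{-\infty})$ for $j\ge2$. Thus, uniformly in $s\in\mathcal F_1$,

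$$(11)\qquad G_n(s)=\frac2n(\theta_1+o(1))D_1+O(M_1/n)-\sum_j(c_j+o(1))Q_j+O(n^{-\infty}),$$

where $0\le Q_j\le Q_1$. Dropping the terms with $j\ge2$ and bounding the expectation over $T_1$ by a supremum, we obtain

$$(12)\qquad G_n(s)\le\sup_{a\in I_1}\Big\{\frac Cn s(a)+\frac{2\theta_1+o(1)}n|s'(a)|-(c_1+o(1))s(a)^2\Big\}_++O(n^{-\infty}).$$

## 3 THE LARGEST POSSIBLE GAIN

We begin with the case in which the order $n^{-2}$ cannot be improved.

**Proposition 3** *Let Assumptions 1 and 2 hold.*

*(a) If $\theta_j<0$ for all $j$, then*

$$\lim_{n\to\infty}n^2\sup_{s\in\mathcal F}G_n(s)=\max_{\sigma_1\ge\dots\ge\sigma_d\ge0}\ \sum_j(2\beta_j\sigma_j-c_j\sigma_j^2).$$

*If in addition $\beta_j<0$ for all $j$, then $\sup_{s\in\mathcal F}G_n(s)=O(n^{-\infty})$.*

*(b) If $\theta_1<0$, then $\sup_{s\in\mathcal F_1}G_n(s)=O(n^{-2})$.*

PROOF (a) For large $n$, the terms of (8) which contain $D_j$ are nonpositive. The numbers $\sigma_j:=nM_j$ are nonnegative and nonincreasing in $j$, and $n^2Q_j\ge\sigma_j^2$. So for each small $\epsilon>0$ and all large $n$, every filter satisfies

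$$n^2G_n(s)\le\sum_j\big[2(\beta_j+\epsilon)\sigma_j-(c_j-\epsilon)\sigma_j^2\big]+O(n^{-\infty}).$$

This gives both upper bounds. Conversely, take a maximizing vector $(\sigma_j)$ and a filter which equals $\sigma_j/n$ on $I_j$. By (7) it has $D_j=O(n^{-\infty})$, so by (8) it attains the limit.

(b) For large $n$, the expression in braces in (12) is at most $Cs(a)/n-c_1s(a)^2/2$, whose maximum is $O(n^{-2})$. $\square$

We turn to the opposite sign. Put $\tau:=\theta_1/a_1$.

**Proposition 4** *Let Assumptions 1 and 2 hold, and let $\theta_1>0$.*

*(a) The suprema of $G_n$ over $\mathcal F$ and over $\mathcal F_1$ both have exact order $n^{-1}$. If $d=1$, then*

$$\sup_{s\in\mathcal F}G_n(s)\sim\frac{\theta_1^2}{2c_1v_1\,n}.$$

*(b) If $1<m<\infty$, then*

$$\sup_{s\in\mathcal F_m}G_n(s)\sim\frac{(m+1)\tau}{n}\Big(\frac{(m-1)\tau}{c_1n}\Big)^{(m-1)/(m+1)} .$$

*This gain is attained asymptotically by filters of the form $(1-\eta a)_+^m$.*

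*(c) For log-convex filters,*

$$\sup_{s\in\mathcal F_\infty}G_n(s)\sim\frac{\tau^2}{c_1}\,\frac{\log^2n}{n^2}.$$

*This gain is attained asymptotically by early stopping at the time $t_n:=a_1^{-1}\log\big(c_1n/(\tau\log n)\big)$.*

PROOF (a) Every filter has $G_n(s)\le\mathbb Er(\hat w)-r(w^*)=O(n^{-1})$. For fixed $\kappa>0$, take $s(a)=\min\{1,\kappa(a_1-a)_+\}$. This filter vanishes on $I_2,\dots,I_d$, and it has $D_1\to\kappa/2$, $nQ_1\to\kappa^2v_1/2$ and $M_1\to0$. By (8),

$$nG_n(s)\to\theta_1\kappa-c_1v_1\kappa^2/2 .$$

For small $\kappa$ the filter is convex and the limit is positive. For $\kappa=\theta_1/(c_1v_1)$ the limit is $\theta_1^2/(2c_1v_1)$.

Now let $d=1$. The negative part of $\bar U$ has second moment $(1+o(1))v_1/(2n)$. By (9), (10), the Cauchy-Schwarz inequality and $M_1\le\sqrt{Q_1}$, every filter satisfies

$$D_1\le(1+o(1))\sqrt{nQ_1/(2v_1)}+O(n^{-\infty}).$$

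Inserting this in (8) and maximizing over $\sqrt{Q_1}$ gives the matching upper bound.

(b) Write $s=f^m$ with $f$ convex. The tangent of $f$ at $a$ has intercept at most $f(0+)\le1$, so $a|f'(a)|\le1$. The expression in braces in (12) is therefore at most

$$\frac Cnf^m+\frac{2m\tau+o(1)}nf^{m-1}-(c_1+o(1))f^{2m},$$

where $f=f(a)$. This is positive only if $f^{m+1}=O(1/n)$, and then the first term can be absorbed in the second. The function $2m\tau f^{m-1}/n-c_1f^{2m}$ is largest at

$$f=y_n:=\big((m-1)\tau/(c_1n)\big)^{1/(m+1)},$$

where it takes the stated value.

Conversely, take $s(a)=(1-\eta a)_+^m$ with $1-\eta a_1=y_n$. For large $n$ it vanishes on $I_2,\dots,I_d$. Since $y_n\sqrt n\to\infty$, we have $(1-\eta T_1)/y_n\to1$ in every $L_p$. Hence $D_1\sim my_n^{m-1}/a_1$, $Q_1\sim y_n^{2m}$ and $M_1=o(D_1)$. Now apply (11).

(c) The tangent inequality for $\log s$ gives $a|s'(a)|\le\sigma\log(1/\sigma)$, where $\sigma=s(a)$. If $\sigma\le1/n$, the expression in braces in (12) is at most $O(n^{-2}\log n)$. If $\sigma>1/n$, it is at most

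$$(2\tau+o(1))\frac{\log n}n\,\sigma-(c_1+o(1))\sigma^2 .$$

Maximizing over $\sigma$ gives the upper bound.

Conversely, take $s(a)=e^{-t_na}$ and put $\sigma_n:=\tau\log n/(c_1n)$. Then $s=(1+o(1))\sigma_n$ on $I_1$, and $s=o(\sigma_n)$ on the other intervals. Hence $D_1\sim t_n\sigma_n$, $Q_1\sim\sigma_n^2$, $M_1=o(D_1)$, and $Q_j=o(Q_1)$ for $j\ge2$. Since $\theta_1t_n\sim\tau\log n$, the claim follows from (11). $\square$

For integer $m$, the extremal filter in (b) is that of $m$ steps of gradient descent, with any overshoot clipped. The extremal filters in (a) and (b) both vanish beyond a point close to $a_1$, which a strict method cannot do. The next proposition determines what strictness costs. Note that $G_n^*(S)\ge0$ for every method and all large $n$, as is seen by letting $\lambda\to0$.

**Proposition 5** *Let Assumptions 1 and 2 hold, let $1\le m<\infty$, and put $\rho_n:=n^{-2+2/(m+1)^2}$.*

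*(a) If $\theta_j>0$ for some $j$, there is a strict method $S$ with $\liminf nG_n^*(S)>0$.*

*(b) Every strict method $S\in\mathcal F_m$ satisfies $\liminf G_n^*(S)/\rho_n=0$.*

*(c) For every positive sequence $\epsilon_n\to0$ there is a strict method $S\in\mathcal F_m$, depending only on $m$ and the sequence, such that $G_n^*(S)\ge\epsilon_n\rho_n$ for all large $n$ whenever $\theta_1>0$.*

PROOF (a) Fix $b>a_d/a_1$ and let $S(x):=\min\{1,b^{-\lfloor\log_bx\rfloor}\}$. Take $\lambda=a_j\sigma$, where $\sigma=b^{-k}$ for an integer $k\ge1$. On the interval $(a_j/b,ba_j)$, which contains all the eigenvalues of $A$, the filter is

$$s(a)=\sigma+(b-1)\sigma\,1\{a<a_j\}.$$

Thus $D_i=O(n^{-\infty})$ for $i\ne j$. The central limit theorem and uniform integrability give

$$-\sqrt n\,\mathbb E[\bar U^{(j)}1\{\hat a_j<a_j\}]\to\sqrt{v_j/(2\pi)} .$$

By (9) and (8), for large $n$,

$$G_n(s)\ge C^{-1}\sigma n^{-1/2}-C\sigma^2-O(n^{-\infty}).$$

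It remains to choose $k$ so that $\sigma\sqrt n\in[\kappa/b,\kappa]$, with $\kappa$ a small constant.

(b) Put $\gamma:=1/(m+1)$, so that $\rho_n=n^{-(1+\gamma)(2-2\gamma)}$. Write $S=f^m$, where $f$ is convex, positive and tends to zero. Let $q(x):=f(x)-xf'(x)$ be the intercept of the tangent at $x$. The function $q$ is positive, nonincreasing and at most one. By convexity,

$$(13)\qquad f(x)\ge f(z)+(x-z)f'(z)\ge(1-x/z)\,q(z),\qquad 0<x\le z .$$

In particular, $q(z)\le2f(z/2)\to0$ as $z\to\infty$.

For $s=S(\cdot/\lambda)$, $a\in I_1$ and $x=a/\lambda$, we have $s(a)+|s'(a)|\le Cf(x)^{m-1}q(x)$. So (12) gives

$$G_n^*(S)\le\sup_{x>0}\Big\{\frac Cnf(x)^{m-1}q(x)-\frac{c_1}2f(x)^{2m}\Big\}_++O(n^{-\infty}).$$

Suppose that the lower limit in (b) is positive. Then there are $\epsilon>0$ and, for every large $n$, a point $x_n$ at which the expression in braces exceeds $\epsilon\rho_n$. Its positivity gives the first inequality below. Substituting that inequality in the first term gives $\epsilon\rho_n\le C(q(x_n)/n)^{2-2\gamma}$, which is the second:

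$$(14)\qquad f(x_n)\le C\,(q(x_n)/n)^\gamma,\qquad q(x_n)\ge\epsilon'n^{-\gamma}.$$

Here $\epsilon'>0$, and from now on $C$ may depend on it. Since $f(x_n)\to0$ and $f>0$, we have $x_n\to\infty$.

We show that (14) forces a half-line to have finite length. For large $y$, let $n$ be the largest integer with $\epsilon'n^{-\gamma}>q(y)$, and put $x=x(y):=x_n$. Then $x(y)\to\infty$ as $y\to\infty$. We have $q(x)>q(y)$, and so $x<y$. The maximality of $n$ gives $n^{-\gamma}\le Cq(y)$. By (14),

$$(15)\qquad f(x)\le Cq(x)^\gamma q(y)\le Cq(x)^{1+\gamma}.$$

Let $E_k$ be the set of $y\ge y_0$ with $2^{-k-1}<q(x(y))\le2^{-k}$. If $y\in E_k$, then (13) with $z=y$ and the first bound in (15) give

$$0\le1-x(y)/y\le C2^{-k\gamma}.$$

If $y,y'\in E_k$ and $x(y)\le x(y')$, then (13) with $z=x(y')$ and the second bound in (15) give

$$0\le1-x(y)/x(y')\le2C2^{-k\gamma}.$$

When $y_0$ is large, only large $k$ occur. The set $\{\log y:y\in E_k\}$ then has diameter $O(2^{-k\gamma})$. These diameters have a finite sum, although the sets cover $[\log y_0,\infty)$. This contradiction proves (b).

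(c) Put $f_0:=1/4$ and $N_0:=0$. Given $f_{k-1}$, choose $0<f_k\le f_{k-1}^3$ so small that

$$N_k:=f_{k-1}^2/f_k^{m+1}$$

exceeds $N_{k-1}+1$, and that $\epsilon_n\le f_{k-1}^2$ for all $n\ge N_k$. Let $f$ be the piecewise linear function with $f(0)=1$ and $f(2^k)=f_k$ for $k\ge0$. Its slopes increase, so $S:=f^m$ is a strict method in $\mathcal F_m$.

Given $n$, let $k$ satisfy $N_k\le n<N_{k+1}$. For a constant $\kappa>0$ to be chosen below, put

$$\ell:=\kappa(f_k/n)^\gamma,\qquad u:=\ell/f_k=\kappa(nf_k^m)^{-\gamma}.$$

As $n\to\infty$ we have $k\to\infty$, and:

- $u\to0$, because $nf_k^m\ge f_{k-1}^2/f_k\to\infty$;
- $u\sqrt n\to\infty$, because $\gamma\le1/2$ and $f_k\to0$;
- $f_{k+1}=o(\ell)$, because $f_{k+1}^{m+1}<f_k^2/n$.

The first item also shows that $f_k$ and $\ell$ exceed a fixed negative power of $n$, so terms $O(n^{-\infty})$ are negligible below.

We place $a_1$ just to the left of a corner of the filter. Choose $\lambda$ so that $a_1/\lambda=2^{k+1}(1-u)$, and define $R$ by $T_1/\lambda=2^{k+1}(1-R)$. Then $R-u=(1-u)(1-T_1/a_1)$, so $R/u\to1$ in every $L_p$. For large $n$, the event $T_1\in I_1$ implies $R<1/2$, and hence

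$$f(T_1/\lambda)\le f_{k+1}+2f_k|R| .$$

When $0<R<1/2$, we also have $f(T_1/\lambda)\ge f_kR$, and the slope of $f(\cdot/\lambda)$ at $T_1$ has absolute value $2(1-u)(f_k-f_{k+1})/a_1\ge f_k/a_1$. Consequently, for large $n$,

$$M_1^2\le Q_1\le(3\ell)^{2m},\qquad D_1\ge f_k\ell^{m-1}/(2a_1).$$

Inserting these bounds in (11) gives

$$G_n^*(S)\ge\frac{f_k\ell^{m-1}}n\Big(\frac\tau2-C\kappa^{m+1}-o(1)\Big),$$

where $C$ does not depend on $\kappa$. Fix $\kappa$ so that $C\kappa^{m+1}\le\tau/4$.

Since $n\ge N_k$, we have $f_k\ge(f_{k-1}^2/n)^\gamma$. Therefore

$$\frac{f_k\ell^{m-1}}n=\kappa^{m-1}(f_k/n)^{2-2\gamma}\ge\kappa^{m-1}f_{k-1}^{4\gamma(1-\gamma)}\rho_n\ge\kappa^{m-1}f_{k-1}\rho_n .$$

As $\epsilon_n\le f_{k-1}^2=o(f_{k-1})$, this proves (c). $\square$

Our last result shows that, whatever the shape of the method, a large gain is confined to a small set of values of the regularization parameter.

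**Proposition 6** *Let Assumptions 1 and 2 hold. There is a constant $C$ such that, for all $n\ge C$, all $L\ge C$ and every method $S$, the set*

$$\{\log\lambda:\ G_n(S(\cdot/\lambda))\ge Ln^{-2}\}$$

*has Lebesgue measure at most $CL^{-1/2}$.*

PROOF Put $\lambda=e^{-t}$ and $\mu_j(t):=nM_j=n\,\mathbb ES(e^tT_j)$. With $\nu_S:=-dS$, we have $\mu_j(t)=n\int\mathbb P(T_j<ye^{-t})\,\nu_S(dy)$. So $\mu_j$ is nonincreasing and locally absolutely continuous. By (7), for almost every $t$,

$$|\mu_j'(t)|=n\int ye^{-t}\varphi_j(ye^{-t})\,\nu_S(dy)\ge\frac{a_j}2\,nD_j-O(n^{-\infty}).$$

Let $\mu:=\sum_j\mu_j$. From (8) and $n^2Q_j\ge\mu_j^2$ we get

$$n^2G_n(S(\cdot/\lambda))\le C_1+C_1|\mu'|-\mu^2/C_1$$

for some constant $C_1$. If $L\ge2C_1$, then $|\mu'|\ge(L+\mu^2)/C_2$ at almost every $t$ where the gain is at least $Ln^{-2}$. Since $\mu$ is monotone, the set of these $t$ has measure at most

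$$C_2\int\frac{|\mu'(t)|\,dt}{L+\mu(t)^2}\le C_2\int_0^\infty\frac{dx}{L+x^2}=\frac{\pi C_2}{2\sqrt L}.\qquad\square$$

The order $L^{-1/2}$ is sharp when $\theta_1>0$. By the calculation in Proposition 4(c), stopping at $t_n+x/a_1$ with $0\le x\le1$ asymptotically retains the fraction $2e^{-x}-e^{-2x}>1/2$ of the optimal gain. Here $L$ has order $\log^2n$, and $\log\lambda$ ranges over an interval whose length has order $1/\log n$.

**Remark** For $d=1$ and $A=1$ we have

$$c_1=(w^*)^2,\qquad\theta_1=-w^*\mathbb E[UV],\qquad\beta_1=\mathbb EV^2-w^*\mathbb E[UV],$$

and the constant in (4) is $(\beta_1+\theta_1)_+^2/c_1$. If $\theta_1<0$, Proposition 3 replaces it by the optimal constant $(\beta_1)_+^2/c_1$, which is attained by multiplying $\hat w$ by a deterministic factor. If $\theta_1>0$, early stopping gains asymptotically $(\mathbb E[UV])^2n^{-2}\log^2n$.

Both signs occur arbitrarily close to the normal example of (Koistinen, 1998). Let

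$$X\sim N(0,1),\qquad Y=X+\delta(X^3-3X)+\varepsilon,\qquad\varepsilon\sim N(0,\sigma^2),$$

with $\varepsilon$ independent of $X$. Then $w^*=1$, $v_1=2$, $\mathbb E[UV]=6\delta$ and $\mathbb EV^2=\sigma^2+42\delta^2$.

For every $\delta<0$, ridge regression gains $O(n^{-2})$, while early stopping gains asymptotically $36\delta^2n^{-2}\log^2n$ and the best filter gains asymptotically $9\delta^2/n$. For every $\delta>0$, the best filter gains $(\sigma^2+42\delta^2-6\delta)_+^2\,n^{-2}+o(n^{-2})$.

In particular, take $\delta=1/14$. If $3/14<\sigma^2<9/14$, ridge regression gains nothing at order $n^{-2}$, but constant shrinkage does. If $\sigma^2<3/14$, the best gain over all filters is $O(n^{-\infty})$. This extends Koistinen's observation that ridge regression can be useless to every monotone spectral filter.

## 4 DISCUSSION

Under Assumptions 1 and 2, and when no $\theta_j$ vanishes, the bound $O(n^{-2})$ holds for all monotone filters exactly when every $\theta_j$ is negative. When $\theta_1>0$, the shape of the filter determines the attainable order, and Propositions 4 and 5 give matching bounds and constructions. Like (4), these are gains under ideal tuning. Proposition 6 shows how precise that tuning must be, and we make no claim for parameters selected from the training sample.

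Apart from (Koistinen, 1998), the closest work is (Lam, 2021) and (Lam and Wang, 2026). The latter paper perturbs the empirical minimizer along a fixed estimating function. It finds gains of order at most $n^{-2}$, unless correct side information acts as a control variate and yields order $n^{-1}$. Our gains of order $n^{-1}$ arise by that mechanism, the side information being the value of $a_j$. What we add is the expansion which is uniform over filters, the resulting bounds for whole classes, and the sharp orders between $n^{-2}$ and $n^{-1}$. The proof of Proposition 6 uses a Riccati inequality of the kind familiar from second order admissibility (Ghosh and Sinha, 1981).

The asymptotic benefit of early stopping for a fixed architecture was studied in (Wang et al., 1994) and, for realizable networks, in (Amari et al., 1997). Comparisons among gradient methods, ridge regression and other monotone filters are given in (Ali et al., 2019; Wu et al., 2025; Kim et al., 2026). Those comparisons hold up to constant factors in the excess risk, so they do not resolve the differences studied here.

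We have not determined the optimal gains when the relevant $\theta_j$ vanish or when $A$ has repeated eigenvalues. The corresponding limits for nonlinear networks also remain to be found.
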